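# Smoothness Sets the Price of a Small Learning Rate in Batch Reuse SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Two gradient steps on the same sample let SGD learn a Gaussian single-index model at a rate set by the *generative exponent* $p_*$ instead of the *information exponent* $p$. Tsiolis, Mousavi-Hosseini and Erdogdu showed, for polynomial activations, that this advantage is lost through phase transitions as the learning rate $\eta$ of the first step decreases. We determine, under Gaussian label noise, how much of this loss a different activation can avoid. If $\sigma'$ is $\alpha$-Hölder, the non-polynomial part of the induced label transformation has strength at most $(\eta d)^{\beta-o(1)}$, where $\beta=\alpha/(1-\alpha)$ for $\alpha\le 1/2$ and $\beta=2\alpha$ for $\alpha\ge1/2$. We derive a sample complexity lower bound for all adaptive learning rate schedules and construct activations that match it. In particular, one fixed $C^1$ activation removes the phase transitions: it achieves weak recovery of every link from $\tilde O(d^{(p_*-1)\vee1})$ samples at every inverse-polynomial $\eta\le 1/d$. We also show that ReLU can beat every smooth activation by an arbitrarily large power of $d$, and that $\alpha=1/2$ is the threshold for batch reuse with a single learning rate when $p_*\ge3$.

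## 1 Introduction

Gaussian single-index models are a standard setting for studying how gradient methods find low-dimensional structure. In dimension $d$, online SGD needs about $d^{(p-1)\vee1}$ samples, where $p$ is the information exponent of the link $\sigma_*$ [BGJ21]. Using each sample twice makes the update nonlinear in the label. This can replace $p$ by the generative exponent $p_*\le p$ [DTA+24, LOSW24, ADK+24].

That improvement was proved for an inner learning rate $\eta$ of order $1/d$. Tsiolis, Mousavi-Hosseini and Erdogdu [TME25] asked what happens at smaller rates. Write $\varepsilon=\eta d$, and let $p_k$ be the information exponent of $\sigma_*^k$. For polynomial activations they give the sample complexity
$$\min_k\ \varepsilon^{-2(k-1)}d^{(p_k-1)\vee1}.\tag{1}$$
Each additional power of the label costs a factor $\varepsilon^{-2}$, so small rates return the algorithm to the information exponent regime.

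Formula (1) comes from a Taylor expansion of the activation, and [TME25] leaves non-polynomial activations open. It is therefore unclear whether (1) is a limit of the algorithm or of the activation.

### 1.1 Our Contributions

We study the following question.

> *At a prescribed learning rate, what is the best sample complexity that batch reuse SGD can achieve with any activation?*

We keep the algorithm of [TME25] and show that the answer is determined by smoothness.

- In Section 3, we find the optimal sample exponent over each Hölder class. The lower bound allows adaptive schedules and outer learning rates of any size. The matching activation depends on neither $d$ nor $\eta$. For $\alpha>1/2$, the upper bound uses a parity condition that every polynomial link satisfies.
- In Section 4.1, we obtain a single $C^1$ activation with no phase transition for any link.
- In Section 4.2, we show that no $C^\infty$ activation improves on (1) at polynomially small $\varepsilon$ when $p_*\ge2$. ReLU does, and the gap can be $d^{1.01}$ against $d^{100}$.
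- In Section 4.3, we find the optimal exponent when both steps must use the same learning rate.

Section 2 gives the setup and Section 5 sketches the proof. Complete proofs are in the appendices.

**Notation.** We write $\phi$ for the standard Gaussian density, $\mathrm{He}_i$ for the probabilist's Hermite polynomials, and $x_\pm=\max(\pm x,0)$. The symbol $\tilde O$ hides polylogarithmic factors, and $O(d^{-\infty})$ means $O(d^{-A})$ for every $A$. "With high probability" means with probability $1-o_d(1)$. For a Schwartz function $h$, the symbol $\|h\|$ denotes a Schwartz norm of sufficiently high fixed order. Constants may depend on the link, the noise and the activation.

### 1.2 Related Work

**Batch Reuse and Single-Index Models.** The generative exponent was introduced in [DPLB24]. The guarantees for batch reuse in [LOSW24] use polynomial activations. Those in [ADK+24] allow activations that are analytic almost everywhere, but take $\eta\asymp1/d$. From the latter we borrow the use of a random second-layer weight to avoid bad learning rates. Modified algorithms reach the rates $d^{p/2}$ and $d^{p_*/2}$ through smoothing or weight perturbation [DNGL23, CWL+25], and [JKMS25] explains the role of the input norm in such gains. Links whose first several powers carry no second-order signal also appear in [DKLM26].

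**Lower Bounds and Regularity.** The lower bounds in [BGJ21, TME25] assume a small outer learning rate. Barzilai and Shamir [BS26] treat much larger rates for SGD without reuse. Our dynamical arguments follow the comparison of drift and noise in these works. The new ingredients are a sharp estimate on the drift generated by a Hölder activation and a construction attaining it. The estimate uses a dyadic decomposition and is similar in spirit to the commutator argument of [CET94].

## 2 Problem Setup

We observe independent samples
$$y=\sigma_*(G)+\zeta,\qquad G=\langle x,\theta_*\rangle,\qquad x\sim\mathcal N(0,I_d),\qquad \theta_*\in\mathbb S^{d-1}.$$

**Assumption 2.1.** The link $\sigma_*$ is measurable, has polynomial growth, and is not almost everywhere constant. The noise $\zeta$ is an independent centered Gaussian with any fixed positive variance.

This assumption is in force throughout.

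**Definition 2.2** ([BGJ21, DPLB24]). Let $\mathrm{IE}(g)=\inf\{i\ge1:\mathbb E[g(G)\mathrm{He}_i(G)]\ne0\}$. Set $p_k=\mathrm{IE}(\sigma_*^k)$ and $p=p_1$. Let $p_*$ be the minimum of $\mathrm{IE}(\mathcal T\circ\sigma_*)$ over square-integrable transformations $\mathcal T$.

The student is $\sum_{j\le N}a_j\sigma(\langle x,w_j\rangle)$. We draw $a_j\sim\mathrm{Unif}[-1,1]$ and $w_j\sim\mathrm{Unif}(\mathbb S^{d-1})$ independently and keep the $a_j$ fixed. Under the correlation loss the neurons decouple. With $u=\sigma'$ and $P_w=I-ww^\top$, batch reuse SGD [TME25, Algorithm 1] updates each neuron on a fresh sample by
$$\tilde w=w+a\eta\,y\,u(\langle x,w\rangle)P_wx,\qquad
w'=\frac{w+a\gamma\,y\,u(\langle x,\tilde w\rangle)P_wx}{\|w+a\gamma\,y\,u(\langle x,\tilde w\rangle)P_wx\|}.\tag{2}$$
Let $\kappa_t=\langle\theta_*,w^{(t)}\rangle$ be the alignment after $t$ steps. We use the following terms for weak recovery.

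- $T$ samples are **sufficient** if, for some $N=\operatorname{polylog}d$ and some constant $c_*>0$, with high probability a neuron reaches $|\kappa_t|\ge c_*$ within $\tilde O(T)$ steps.
- $T$ samples are **necessary** if for every $\delta>0$ there is $\delta'>0$ with the following property. For any $N\le\operatorname{poly}(d)$, with probability $1-O(d^{-\infty})$, all neurons satisfy $|\kappa_t|\le d^{-\delta'}$ for all $t\le d^{-\delta}T$.

An *adaptive schedule* chooses real numbers $\eta_t,\gamma_t$ before seeing the current sample. It may use the entire past, and even $\theta_*$.

An activation is *admissible* if $u$ has polynomial growth and $|u|$ is bounded away from zero on some interval. For $\alpha\ge0$, let $\mathcal A_\alpha$ consist of the nonconstant activations for which $\|u\|_{C^\alpha[z-1,z+1]}$ grows at most polynomially in $|z|$. Here $C^0$ means continuous. For $\alpha=n+\vartheta$ with $\vartheta\in(0,1]$, the class $C^\alpha$ requires the $n$th derivative to be $\vartheta$-Hölder. Every activation in $\mathcal A_\alpha$ is admissible.

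## 3 Sample Complexity over a Smoothness Class

The inner step moves the preactivation from $z$ to $z+su(z)$, where $s\approx a\varepsilon y$. Its effect on the expected update is described by the *response function*
$$F_h(s)=\int u\big(z+su(z)\big)\,h(z)\,dz,\qquad h\text{ Schwartz}.$$
The Taylor polynomial of $F_h$ produces powers of the label. The remainder produces all other transformations.

**Definition 3.1.** An admissible activation has *order* $\beta\ge0$ if there are continuous linear functionals $c_k$ such that, for all $h$ and $s$,
$$\Big|F_h(s)-\sum_{0\le k<\beta}c_k(h)s^k\Big|\le C\|h\|\,|s|^\beta(1+|s|)^C.$$

Every admissible activation has order $0$, and order $\beta$ implies every smaller order. Define
$$\beta(\alpha)=\begin{cases}\alpha/(1-\alpha),&0\le\alpha\le1/2,\\ 2\alpha,&\alpha\ge1/2,\end{cases}$$
and, omitting indices with $p_k=\infty$,
$$\Lambda_\beta(\kappa,\varepsilon)=\max\Big\{\max_{k\ge1}\varepsilon^{k-1}\kappa^{p_k-2},\ \varepsilon^\beta\kappa^{p_*-2}\Big\},\qquad
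T_\beta(\varepsilon)=\max_{d^{-1/2}\le\kappa\le1}\frac d{\Lambda_\beta(\kappa,\varepsilon)^2}.\tag{3}$$
For $p_*\ge2$ the outer maximum is attained at $\kappa=d^{-1/2}$, so
$$T_\beta(\varepsilon)=\min\Big\{\min_k\varepsilon^{-2(k-1)}d^{p_k-1},\ \ \varepsilon^{-2\beta}d^{p_*-1}\Big\}.\tag{4}$$
The last term is the improvement over (1).

Our construction for $\alpha>1/2$ uses one more condition.

**Assumption 3.2.** Some odd transformation $\mathcal T$ satisfies $\mathrm{IE}(\mathcal T\circ\sigma_*)=p_*$.

This holds for every polynomial link. For an arbitrary link, it holds for $\sigma_*+c$ with at most one exceptional constant $c$ (Appendix A.1).

**Theorem 3.3.** Fix $\alpha\ge0$ and $C_0>0$. Let $\beta=\beta(\alpha)$ and $d^{-C_0}\le\varepsilon\le1$.

1. For every $\sigma\in\mathcal A_\alpha$ and every adaptive schedule with $|\eta_t|\le\varepsilon/d$, $T_\beta(\varepsilon)$ samples are necessary.
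2. Suppose $\alpha\le1/2$ or Assumption 3.2 holds. There is $\sigma\in\mathcal A_\alpha$, independent of $d$, $\varepsilon$ and $C_0$, for which $T_\beta(\varepsilon)$ samples are sufficient with $\eta=\varepsilon/d$ and a suitable time-independent $\gamma$.

For $\alpha<1/2$, the same activation works for all links. For $\alpha\ge1/2$, it can be taken from a countable list that depends only on $\alpha$.

**Remark 3.4 (The Case $p_*=1$).** The bottleneck in (3) can then be an intermediate alignment, because one term carries $\kappa$ to the point where another takes over. If $p=3$ and $p_2=1$, then for $\beta\ge1$ formula (3) gives $\min\{d/\varepsilon,d^2\}$, which can be smaller than (1). Our proofs do not use (1).

## 4 Examples

Throughout this section, $d^{-C_0}\le\varepsilon\le1$.

### 4.1 An Activation with No Phase Transition

Since $T_0(\varepsilon)=d^{(p_*-1)\vee1}$, the case $\alpha=0$ reads as follows.

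**Corollary 4.1.** There is a bounded $C^1$ activation such that, for every link and every $\eta\in[d^{-1-C_0},d^{-1}]$, $d^{(p_*-1)\vee1}$ samples are sufficient with a suitable $\gamma$. No activation in $\mathcal A_0$ achieves a smaller exponent under any adaptive schedule with $|\eta_t|\le1/d$.

An inner rate of $d^{-100}$ thus achieves the same exponent as $d^{-1}$.

### 4.2 Smooth Activations and ReLU

Call $\sigma$ *smooth* if it belongs to every $\mathcal A_\alpha$. Nonconstant polynomials, tanh, softplus and GELU are smooth. If $p_*\ge2$ and $\varepsilon\le d^{-s}$ for a constant $s>0$, the last term of (4) is irrelevant for large $\beta$. Hence (1) is a lower bound for every smooth activation and every schedule with $|\eta_t|\le\varepsilon/d$.

ReLU instead has the complexity of the class $\alpha=1/2$.

**Corollary 4.2.** Let $\sigma(z)=(z-b)_+$ and $p_*<p$. Under any adaptive schedule with $|\eta_t|\le\varepsilon/d$, $T_1(\varepsilon)$ samples are necessary. Suppose also that
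$$\mathbb E[y_+^2\,\mathrm{He}_{p_*}(G)]\ne0\quad\text{and}\quad\mathbb E[y_-^2\,\mathrm{He}_{p_*}(G)]\ne0.\tag{5}$$
Then $T_1(\varepsilon)$ samples are sufficient for one of $b=\pm1/2$, with $\eta=\varepsilon/d$ and a suitable $\gamma$. For every link, (5) holds for $\sigma_*+c$ whenever $c$ lies outside a discrete set.

Consider $\sigma_*=\mathrm{He}_3$, the running example of [TME25], shifted by a generic constant. The shift does not change (3), and we obtain the following.

| Activation | Samples | Gain over online SGD begins at |
|---|---|---|
| Best in $\mathcal A_\alpha$, $\alpha\ge1$ | $\min\{d\varepsilon^{-2},d^2\}$ | $\eta=d^{-3/2}$ |
| ReLU | $\min\{d\varepsilon^{-1},d^2\}$ | $\eta=d^{-2}$ |
| Best in $\mathcal A_\alpha$, $0<\alpha<1$ | $\min\{d\varepsilon^{-\beta},d^2\}$ | $\eta=d^{-1-1/\beta}$ |
| Best in $\mathcal A_0$ | $d$ | no threshold |

For other links the gap is arbitrarily large.

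**Corollary 4.3.** For every $s>0$ and integer $P\ge3$ there is a bounded link with the following property. At $\eta=d^{-1-s}$, $d^{1+2s}$ samples are sufficient for ReLU with bias $1/2$ or $-1/2$, while $d^{P-1}$ samples are necessary for every smooth activation.

### 4.3 A Single Learning Rate

Two distinct learning rates are regarded as necessary in [TME25, Section 4.2]. For $p_*\ge3$, this is true when $\alpha\ge1/2$ and can fail below that threshold.

**Corollary 4.4.** Let $p_*\ge3$, and require $\gamma_t=\eta_t$ with $|\eta_t|\le1/d$. For ReLU, and for every $\sigma\in\mathcal A_{1/2}$, $d^{p-1}$ samples are necessary. For $\alpha<1/2$, put
$$E(\alpha)=\min\Big\{p-1,\ 1+(p_*-2)\frac{1-\alpha}{1-2\alpha}\Big\}.$$
Then $d^{E(\alpha)}$ samples are necessary for every $\sigma\in\mathcal A_\alpha$. They are sufficient for the activation of Theorem 3.3 with a suitable time-independent rate.

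## 5 Proof Sketch

A single wave explains the exponent. If $u(z)=\iota+A\cos(z/\ell)$, the average of $u(z+su(z))-u(z)$ over a period is
$$-A\,\sin(s\iota/\ell)\,J_1(sA/\ell),$$
where $J_1$ is the Bessel function. For $s>0$, this departs from its Taylor polynomials only if $\ell\lesssim s$. Its size is at most $A\min\{1,sA/\ell\}$, and Hölder regularity forces $A\lesssim\ell^\alpha$.

For $\alpha\ge1/2$ the best wavelength is $\ell=s$, which gives $s^{2\alpha}$. For $\alpha<1/2$ it is $\ell=s^{1/(1-\alpha)}$, which gives $s^{\alpha/(1-\alpha)}$. This second wavelength is the one at which the map $z\mapsto z+su(z)$ starts to fold.

For the lower bound, we decompose $u$ into dyadic scales and show that interactions between scales cannot beat a single wave. The expected update of the alignment is then at most about $\gamma\kappa\Lambda_\beta$. Normalization contracts it by about $\gamma^2d\kappa$. Whatever $\gamma$ is, the net growth rate is $O(\Lambda_\beta^2/d)$.

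For the upper bound, we place waves of decreasing wavelength on disjoint intervals. Every learning rate is within a polylogarithmic factor of the scale of some wave, and the random weight $a$ supplies that factor. A Mellin transform argument shows that the resulting label transformations detect the generative exponent.

## 6 Conclusion

The cost of a small inner learning rate is governed by the smoothness of the activation. For $p_*\ge2$, the phase diagram of [TME25] cannot be improved by smooth activations. A kink can shift it, and a suitable $C^1$ activation removes it.

Our results concern weak recovery by the iterates themselves. They use Gaussian label noise to control the fluctuations of $\|x\|$, and we make no claim for noiseless labels. For $\alpha>1/2$ we do not determine the exponent of links that violate Assumption 3.2. The extremal activations are artificial, and we have not optimized their constants or logarithmic factors.

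## Appendix A. Technical Background

### A.1 Hermite Polynomials and the Link

Put $h_i=\mathrm{He}_{i-1}\phi/(i-1)!$ for $i\ge1$. Hermite polynomials are monic with integer coefficients, so $h_i(\pm1/2)\ne0$. For $\xi=(G-\kappa z)/\sqrt{1-\kappa^2}$, differentiating Mehler's formula in $G$ gives
$$\xi\phi(\xi)\phi(z)=(1-\kappa^2)\phi(G)\sum_{i\ge1}\kappa^{i-1}\mathrm{He}_i(G)h_i(z).\tag{6}$$

Let $q$ be the noise density, and define the Schwartz functions
$$q_i(y)=\mathbb E[q(y-\sigma_*(G))\,\mathrm{He}_i(G)],\qquad i\ge0.$$
Thus $q_i$ is the convolution of $q$ with the image of the measure $\mathrm{He}_i\phi$ under $\sigma_*$. Gaussian convolution is injective and commutes with reflection. Hence $q_i=0$ for $1\le i<p_*$, and $q_{p_*}$ is nonzero and real analytic.

Assumption 3.2 says exactly that $q_{p_*}$ is not even. A nonzero integrable function has at most one center of symmetry, so at most one shift of a link violates the assumption.

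For a polynomial link, take $\mathcal T(y)=\operatorname{sign}(y)\mathbf 1\{|y|>M\}$, a thresholding as in [CM20]. For suitable large $M$, the function $\mathcal T\circ\sigma_*$ is supported on two half-lines. It correlates with $\mathrm{He}_1$ if $\sigma_*$ is not even. If $\sigma_*$ is even, then $p_*\ge2$ and it correlates with $\mathrm{He}_2$. So the assumption holds.

Let $\bar p_k=\min_{j\le k}p_j$, and call $k$ a *record* if $p_k<p_j$ for all $j<k$. The function $\mathbb E[y^k\mid G]$ is a monic polynomial of degree $k$ in $\sigma_*(G)$. It is therefore orthogonal to $\mathrm{He}_i$ for $1\le i<\bar p_k$. Moreover,
$$\mu_k:=\mathbb E[y^k\,\mathrm{He}_{\bar p_k}(G)]$$
is nonzero when $k$ is a record. In (3), only records with $k-1\le\beta$ matter, and these satisfy $p_k\le p$.

### A.2 Mollification

Let $u_\ell$ be the convolution of $u$, at scale $\ell\le1$, with a real Schwartz kernel whose Fourier transform equals $1$ near the origin. Put $\Delta=u_{\ell/2}-u_\ell$. If $\alpha>0$ and $\|u\|_{C^\alpha(\mathbb R)}\le1$, then for all $m,M\ge0$,
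$$\|u-u_\ell\|_\infty\le C\ell^\alpha,\qquad\|u_\ell^{(m)}\|_\infty\le C_m(1+\ell^{\alpha-m}),\qquad\Delta=\Delta_M^{(M)}\ \text{ with }\ \|\Delta_M\|_\infty\le C_M\ell^{\alpha+M}.\tag{7}$$
These standard bounds follow by subtracting the Taylor polynomial of $u$ inside the convolution. For the last one, the kernel of $\Delta$ has Fourier support away from zero, so it has Schwartz antiderivatives of every order, all with vanishing moments.

### A.3 Oscillatory Integrals

Write $\operatorname{avg}$ for the mean over $x\in[0,2\pi]$. Suppose $\Psi(z,x)$ is $2\pi$-periodic in $x$, is $M$-Lipschitz in $z$, and vanishes for $z$ outside an interval of length $L\ge\ell$. Freezing $z$ on each period gives
$$\int\Psi(z,z/\ell)\,dz=\int\operatorname{avg}\Psi(z,\cdot)\,dz+O(ML\ell).\tag{8}$$

We also use van der Corput's lemma [Ste93, Chapter VIII]. If $v$ and $\chi$ are smooth and periodic, and $v',\dots,v^{(m)}$ have no common zero, then $\operatorname{avg}(\chi e^{irv})=O(|r|^{-1/m})$.

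## Appendix B. Proof of Main Result

### B.1 One-Step Population Dynamics

Fix a neuron and condition on the past. Write $\theta_*=\kappa w+\bar\kappa w^\perp$, where $\bar\kappa=\sqrt{1-\kappa^2}$ and $w^\perp$ is a unit vector orthogonal to $w$. Set
$$z=\langle x,w\rangle,\qquad\xi=\langle x,w^\perp\rangle,\qquad R=\|P_wx\|^2=S+\xi^2.$$
Then $z$, $\xi$, $\zeta$ and $S\sim\chi^2_{d-2}$ are independent, and $G=\kappa z+\bar\kappa\xi$. With the effective rates $\tilde\varepsilon=a\eta d$ and $\tilde\gamma=a\gamma$, update (2) gives
$$\kappa'=\frac{\kappa+\tilde\gamma\psi\bar\kappa\xi}{\sqrt{1+\tilde\gamma^2\psi^2R}},\qquad\psi=y\,u\big(z+\tilde\varepsilon(R/d)\,y\,u(z)\big).\tag{9}$$
Define the drift $D=\bar\kappa\,\mathbb E[\psi\xi]$.

For an admissible activation and $|\tilde\varepsilon|\le1$, each moment of $\psi$ is uniformly bounded. Also
$$\mathbb P(|\psi|\ge c,\ R\ge d/2)\ge c.\tag{10}$$
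To see this, take a bounded interval on which $|u|$ is bounded below, and a small constant $c'$. With probability bounded below, $z$ lies in the middle third of the interval, $|G|\le C$, $y\in[c',2c']$ and $R\in[d/2,2d]$. The inner step then stays inside the interval.

**Lemma B.1.** Let $|\kappa|\le1/2$ and $S\ge1$. Put $\rho=1/S$ and $\hat\varepsilon=\tilde\varepsilon S/d$. There is a Schwartz function $H=H_{\kappa,\rho}$ on $\mathbb R^2$ such that
$$\bar\kappa\,\mathbb E[\psi\xi\mid S]=\int y\,F_{H(y,\cdot)}(\hat\varepsilon y)\,dy.\tag{11}$$
If $\rho\le2\kappa^2$, then in every Schwartz norm,
$$H(y,z)=\kappa^{p_*-1}\big[q_{p_*}(y)h_{p_*}(z)+O(|\kappa|+\rho/\kappa^2)\big],\tag{12}$$
$$\int y^kH(y,z)\,dy=\kappa^{\bar p_k-1}\big[\mu_kh_{\bar p_k}(z)+O(|\kappa|+\rho/\kappa^2)\big].\tag{13}$$

*Proof.* Put $\nu=1+\rho\xi^2=R/S$. In the expectation, change variables from $y$ to $\nu y$, and then from $\xi$ to $G$. This gives (11) with
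$$H(y,z)=\phi(z)\int\xi\phi(\xi)\,\nu^{-2}Q(y/\nu,G)\,dG,\qquad Q(y,G)=q(y-\sigma_*(G))-q_0(y).$$
Subtracting $q_0$ changes nothing, because its contribution is odd in $\xi$.

Each Schwartz norm of $Q(\cdot,G)$ grows polynomially in $G$, and $z^2+\xi^2\ge(z^2+G^2)/2$. Hence $(\kappa,\rho)\mapsto H$ is smooth from $[-\frac12,\frac12]\times[0,1]$ into Schwartz space.

Expand this map at $(0,0)$. Each derivative in $\rho$ contributes a factor $\xi^2$ and a differential operator in $y$. At $\kappa=0$, the derivative $\partial_\kappa^i[\xi^{2j+1}\phi(\xi)]$ equals $\phi(G)$ times a polynomial of degree at most $i+2j+1$ in $G$. By Appendix A.1, $Q(y,\cdot)$ is orthogonal to all polynomials of degree below $p_*$. So the coefficient of $\kappa^i\rho^j$ vanishes unless $i+2j\ge p_*-1$.

By (6), the coefficient of $\kappa^{p_*-1}$ is $q_{p_*}(y)h_{p_*}(z)$. Every surviving monomial with $j\ge1$ is $O(|\kappa|^{p_*-3}\rho)$. The Taylor remainder of total order $p_*$ is $O(|\kappa|^{p_*})$. This proves (12).

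For (13), note that
$$\int y^k\nu^{-2}Q(y/\nu,G)\,dy=\nu^{k-1}\big(\mathbb E[y^k\mid G]-\mathbb Ey^k\big),$$
and repeat the argument with $\bar p_k$ in place of $p_*$. ∎

The event $|S/d-1|>d^{-1/4}$ has probability $O(d^{-\infty})$, so it contributes $O(d^{-\infty})$ to $D$. This is negligible compared with $|\kappa|^{p-1}$ when $|\kappa|\ge d^{-1/2}$. In all drift estimates we may therefore assume $\rho\le2/d$ and $\hat\varepsilon=(1+o(1))\tilde\varepsilon$.

Now suppose the activation has order $\beta$. Insert Definition 3.1 into (11), applying (13) to the polynomial terms and (12) to the remainder. We obtain
$$|D|\le C|\kappa|\,\Lambda_\beta(|\kappa|,|\tilde\varepsilon|)\qquad\text{for }d^{-1/2}\le|\kappa|\le1/2.\tag{14}$$

### B.2 From Drift to Recovery Time

**Proposition B.2 (Slow Escape).** Fix a small $\delta>0$. Let $r\in[2\delta,\frac12-\delta]$ and $1\le\bar T\le d^p$. Consider an admissible activation and an adaptive schedule with $|\tilde\varepsilon_t|\le1$. Suppose that for every $M$ there is $C_M$ with
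$$M|\tilde\gamma_tD/\kappa_t|-\tilde\gamma_t^2d\le C_M/\bar T\qquad\text{whenever }d^{-r}\le|\kappa_t|\le d^{-r+\delta}.$$
Then $\mathbb P(\max_{t\le\bar T}|\kappa_t|>d^{-r+\delta})=O(d^{-\infty})$.

*Proof.* Put $\vartheta=\arctan(\tilde\gamma\psi\sqrt R)$. Then (9) reads
$$\kappa'=\kappa\cos\vartheta+\bar\kappa(\xi/\sqrt R)\sin\vartheta.$$
The event $\mathcal G=\{|\xi|/\sqrt R\le d^{-1/2}\log d\}$ fails with probability $O(d^{-\infty})$. If $|\kappa|<d^{-r}$, then $|\kappa'|\le2d^{-r}$ on $\mathcal G$.

Suppose instead that $d^{-r}\le|\kappa|\le d^{-r+\delta}$, and fix an integer $m\ge1$. On $\mathcal G$ we have $X:=\bar\kappa\xi/(\kappa\sqrt R)=o(1)$. The binomial theorem and $\cos^{2m}\vartheta\le1-\sin^2\vartheta$ then give
$$(\kappa'/\kappa)^{2m}\le1-\tfrac12\sin^2\vartheta+2mX\sin\vartheta\cos^{2m-1}\vartheta.$$
By (10), $\mathbb E[\sin^2\vartheta;\mathcal G]\ge c\min\{\tilde\gamma^2d,1\}$. If $\tilde\gamma^2d\ge1$, the expectation of the right side over $\mathcal G$ is therefore at most $1$.

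If $\tilde\gamma^2d<1$, use
$$|\sin\vartheta\cos^{2m-1}\vartheta-\tan\vartheta|\le C_m\tan^2\vartheta,\qquad\mathbb E\tan^2\vartheta\le C\tilde\gamma^2d,\qquad\mathbb E[X\tan\vartheta]=\tilde\gamma D/\kappa.$$
Since $X=o(1)$ on $\mathcal G$, the expectation over $\mathcal G$ is at most
$$1+2m|\tilde\gamma D/\kappa|-c\tilde\gamma^2d+O(d^{-\infty})\le1+C_m/\bar T.$$

In all cases with $|\kappa|\le d^{-r+\delta}$, we have shown
$$\mathbb E[(\kappa')^{2m}]\le(1+C_m/\bar T)\kappa^{2m}+C_md^{-2mr}.$$
Stop the process when $|\kappa_t|$ first exceeds $d^{-r+\delta}$. Since $\mathbb E\kappa_0^{2m}\le C_md^{-m}$, its $2m$th moment at time $\lfloor\bar T\rfloor$ is at most $C_m\bar Td^{-2mr}$. Markov's inequality bounds the probability of stopping by $C_md^{p-2m\delta}$, and $m$ is arbitrary. ∎

**Proposition B.3 (Fast Escape).** Let $C_1\ge1$, $0<\lambda\le1$ and $|\tilde\varepsilon|\le1$. Suppose that $\operatorname{sign}(\tilde\gamma)D\ge\lambda\kappa$ for $\kappa\in[C_1d^{-1/2},c_*]$. Suppose also that $\kappa_0\ge2C_1d^{-1/2}$ and $0<|\tilde\gamma|\le\lambda/(d\log^2d)$. Then with probability $1-O(1/\log d)$, the alignment exceeds $c_*$ within $T=\lceil\log d/(|\tilde\gamma|\lambda)\rceil$ steps.

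*Proof.* Stop at time $T$ or on leaving the interval. Put $Z_t=\tilde\gamma\psi\bar\kappa\xi/\kappa_t$ and $Y_t=Z_t^2+\tilde\gamma^2\psi^2R$. Before stopping, the conditional means satisfy $\mathbb E_tZ_t\ge|\tilde\gamma|\lambda$ and $\mathbb E_tY_t\le C\tilde\gamma^2d$.

We have $T\tilde\gamma^2d=O(1/\log d)$. By Markov's and Doob's inequalities, with the stated probability both $\sum Y_t$ and all partial sums of $Z_t-\mathbb E_tZ_t$ are at most $1/4$ in absolute value. In particular $|Z_t|\le1/2$. Then (9) gives $\log(\kappa_{t+1}/\kappa_t)\ge Z_t-Y_t$, and so
$$\log\kappa_t\ge\log\kappa_0+|\tilde\gamma|\lambda t-\tfrac12$$
up to the stopping time. This excludes an exit at the lower endpoint. Since $\kappa_t\le1$, it also forces an exit before time $T$. ∎

### B.3 Sample Complexity Lower Bound

**Proposition B.4 (Order of a Hölder Activation).** If $\alpha>0$, every $\sigma\in\mathcal A_\alpha$ has every order $\beta'<\beta(\alpha)$.

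*Proof.* First assume that $\|u\|_{C^\alpha(\mathbb R)}\le1$ and that $|s|$ is below a small constant $s_0$. Normalize $\|h\|\le1$, and write $\beta=\beta(\alpha)$. Fix $\delta>0$ with $(1-\delta)\beta>\beta'$. Choose dyadic numbers
$$\ell_0\asymp|s|^{1-\delta},\qquad\ell_1\asymp|s|^{(1-\delta)\beta/\alpha},\qquad\ell_1\le\ell_0.$$
Since $(1-\alpha)\beta\le\alpha$ and $\beta\le2\alpha$,
$$|s|(1+\ell^{\alpha-1})\le C|s|^\delta\ \text{ for }\ell_1\le\ell\le1,\qquad\ell_0^{2\alpha}+\ell_1^\alpha\le C|s|^{(1-\delta)\beta}.\tag{15}$$
Let $F^\ell$ be the response function of $u_\ell$.

*A pairing estimate.* Fix a scale $\ell$ and a number $\omega\le1$. Say that $g$ has *type* $\omega$ if $\|g^{(m)}\|_\infty\le C_m(1+\omega\ell^{-m})$ for all $m\ge0$. Products of functions of type $\omega$ have type $\omega$. Integrating by parts $M\ge\alpha$ times and using (7) gives
$$\Big|\int\Delta^{(k)}g\,h\Big|\le C\ell^{\alpha-k}(\ell^\alpha+\omega).\tag{16}$$
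Below, $U=u_\ell+\vartheta\Delta$ with $\vartheta\in[0,1]$.

*Scales below $\ell_1$.* By (7) and (15),
$$|F_h(s)-F^{\ell_1}(s)|\le C\|u-u_{\ell_1}\|_\infty\big(1+|s|\,\|u'_{\ell_1}\|_\infty\big)\le C\ell_1^\alpha.$$

*Scales between $\ell_1$ and $\ell_0$.* With $\Phi(z)=z+sU(z)$,
$$F^{\ell/2}(s)-F^\ell(s)=\int_0^1\!\!\int\big[\Delta\circ\Phi+\Delta\cdot(sU')\circ\Phi\big]h\,dz\,d\vartheta.$$
Put $\omega=|s|\ell^{\alpha-1}$. By (7) and (15), $\omega\le1$, the function $sU'$ has type $\omega$, and $\Phi'\in[\frac12,\frac32]$. By the chain rule, $(sU')\circ\Phi$ and $1/\Phi'$ also have type $\omega$. So (16) bounds the second term by $C\ell^\alpha(\ell^\alpha+\omega)$.

For the first term, let $\mathcal Lh=-(h/\Phi')'$. Then
$$\Big|\int(\Delta\circ\Phi)h\Big|=\Big|\int(\Delta_M\circ\Phi)\,\mathcal L^Mh\Big|\le C\ell^{\alpha+M}(1+\omega\ell^{-M}),$$
which obeys the same bound. Hence
$$|F^{\ell/2}(s)-F^\ell(s)|\le C\big(\ell^{2\alpha}+|s|\ell^{2\alpha-1}\big).$$
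The last term is $O(\ell_0^{2\alpha})$ if $\alpha\ge1/2$, and $O(\ell_1^\alpha)$ if $\alpha<1/2$. There are $O(\log(1/|s|))$ scales, so by (15) they contribute $O(|s|^{\beta'})$ in total.

*Scales above $\ell_0$.* Taylor's theorem gives
$$F^{\ell_0}(s)=\sum_{k<M}c_k^{\ell_0}s^k+O(|s|^{\delta M}),\qquad c_k^\ell=\frac1{k!}\int u_\ell^{(k)}u_\ell^k\,h.$$
Take $M\ge\beta/\delta$. Both $U$ and $\ell^kU^{(k)}$ have type $\ell^\alpha$. So (16) yields
$$k!\,|c_k^{\ell/2}-c_k^\ell|=\Big|\int_0^1\!\!\int\big[\Delta^{(k)}U^k+k\Delta\,U^{(k)}U^{k-1}\big]h\,dz\,d\vartheta\Big|\le C\ell^{2\alpha-k}.$$
For $k<2\alpha$, the coefficient $c_k^\ell$ therefore converges to a continuous linear functional $c_k(h)$, with error $O(\ell^{2\alpha-k})$. For $k\ge2\alpha$, it is $O(\ell^{2\alpha-k}\log(2/\ell))$. Since $|s|\le\ell_0$, we conclude that
$$F^{\ell_0}(s)=\sum_{k<2\alpha}c_k(h)s^k+O(|s|^{\beta'}).$$
The terms with $k\ge\beta'$ can be absorbed into the error. This proves the normalized case.

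*Polynomial growth.* Write $h=\sum_nh_{[n]}$ using a smooth partition of unity subordinate to the intervals $[n-1,n+1]$. Cut off $u$ to a function $u_{[n]}$ that agrees with it on $[n-2,n+2]$ and has $C^\alpha$ norm at most $N_n=C(1+|n|)^C$.

If $N_n|s|\le s_0$, then $F_{h_{[n]}}(s)$ equals $N_n$ times the response of $u_{[n]}/N_n$ at $N_ns$. The normalized case applies. If $N_n|s|>s_0$, the response and its Taylor polynomial are both bounded by $C(1+|n|)^C(1+|s|)^C\|h_{[n]}\|$, and we may multiply this bound by $(N_n|s|/s_0)^{\beta'}\ge1$. All constants are polynomial in $n$ and $\|h_{[n]}\|$ decays rapidly, so we can sum over $n$. ∎

**Proof of Theorem 3.3(1).** Suppose first that $\sigma$ has order $\beta$. Let $d^{-r_*}$ attain the outer maximum in (3), and let $r$ be the point of $[2\delta,\frac12-\delta]$ closest to $r_*$. Every point of $[d^{-r},d^{-r+\delta}]$ is within a factor $d^{2\delta}$ of $d^{-r_*}$. The relevant powers of $\kappa$ in (3) lie in $[-1,p-2]$. On this band, (14) therefore gives
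$$M|\tilde\gamma D/\kappa|-\tilde\gamma^2d\le\frac{M^2D^2}{4\kappa^2d}\le\frac{C_Md^{4p\delta}}{T_\beta(\varepsilon)}.$$
Apply Proposition B.2 and take a union bound over neurons. Since $\delta$ is arbitrary,
$$T_\beta(\varepsilon)\text{ samples are necessary for every activation of order }\beta.\tag{17}$$
This settles $\alpha=0$. For $\alpha>0$, use Proposition B.4 together with $T_{\beta'}\ge d^{-2C_0(\beta-\beta')}T_\beta$, and let $\beta'\uparrow\beta(\alpha)$. ∎

### B.4 The Extremal Activations

Let $\beta=\beta(\alpha)$ and $K=\lfloor\beta\rfloor+1$. In *Case I*, $\alpha\le1/2$ and we put $\iota=0$. In *Case II*, $\alpha>1/2$ and we put $\iota=1$.

Let
$$v(x)=\cos x+\cos2x+\sin3x,$$
and let $v_j$ run through the four functions $\pm v(\pm x)$ according to $j\bmod4$. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $[\frac13,\frac23]$.

For $j\ge10$, let $I_j=[\frac12+\frac1{j+1},\frac12+\frac1j]$. Denote its left endpoint by $z_j$ and its length by $L_j=1/(j(j+1))$. Put $\chi_j(z)=\chi((z-z_j)/L_j)$. For a large constant $B=B(\alpha)$, define
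$$\ell_j=(j!)^{-B},\qquad A_j=L_j\ell_j^\alpha,\qquad W_j(z)=A_j\chi_j(z)v_j(z/\ell_j),\qquad u=g+\sum_{j\ge10}W_j.\tag{18}$$
Here $g\in C_c^\infty$ equals $\iota$ on $[0.4,0.7]$; it is chosen in Appendix B.5. We have $\|W_j^{(m)}\|_\infty\le C_mA_j\ell_j^{-m}$, so the norms $\|W_j\|_{C^\alpha}\le CL_j$ are summable. Thus an antiderivative $\sigma$ of $u$ is bounded and lies in $\mathcal A_\alpha$.

We attach to each wave a scale $\tau_j$, a strength $n_j$ and a profile $f_j$.

- In Case I, let $\tau_j=\ell_j/A_j$ and $n_j=A_j$, and put
$$\varphi_j(r)=\operatorname{avg}v_j(x+rv_j(x)),\qquad f_j(r)=\int\chi(t)\,\varphi_j(r\chi(t))\,dt.$$
- In Case II, let $\tau_j=\ell_j$ and $n_j=A_j^2$, and put
$$f_j(r)=r\|\chi\|_2^2\operatorname{avg}\big[v_j(x)v_j'(x+r)\big]=-\tfrac r2\|\chi\|_2^2(\sin r+2\sin2r+3\sin3r).$$

Set $m_j=L_jn_j$. In both cases $\tau_j\le1$, and
$$L_j^2\tau_j^\beta\le n_j\le L_j\tau_j^\beta,\qquad m_j\ge cj^{-6}\tau_j^\beta,\qquad j^{-B}\le\tau_j/\tau_{j-1}\le2j^{-B/2}.\tag{19}$$

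The next lemma says that, at scale $\tau_J$, the response is a polynomial plus the profile of the $J$th wave.

**Lemma B.5.** As $J\to\infty$, uniformly in $h$ and $r\ne0$,
$$F_h(\tau_Jr)=\sum_{k<K}c_{k,J}(h)(\tau_Jr)^k+m_J\Big[h(\tfrac12)f_J(r)+o(1)\|h\|\big(|r|^{-1/7}+|r|^{K+1}\big)\Big].\tag{20}$$
The $c_{k,J}$ are linear and satisfy $c_{k,J}(h)=c_k(h)+o(1)\|h\|$. Here $c_k$ is continuous, and $c_k(h)-\frac1{k!}\int g^{(k)}g^kh$ does not depend on $g$. Also $c_0(h)=\int uh$.

*Proof.* Normalize $\|h\|\le1$, write $s=\tau_Jr$, and define
$$F_j(s)=\int W_j\big(z+s(\iota+W_j(z))\big)h(z)\,dz.$$

*Separating the waves.* We claim that
$$F_h(s)=\int g(z+sg(z))h(z)\,dz+\sum_jF_j(s)+O(|s|^K).\tag{21}$$
Both the response and the displayed terms are bounded, so we may assume that $|s|$ is small. Then $g(z+su(z))=g(z+sg(z))$, since $g$ is constant near $\bigcup_jI_j$.

In Case I, a point in the support of $W_j$ moves by at most $3|s|L_j$ and stays in $I_j$. Other points near $\bigcup_jI_j$ do not move. So (21) holds without error.

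In Case II, $\int W_j(z+su(z))h\,dz=F_j(s)$ whenever $L_j\ge C|s|$. The remaining indices satisfy $j\ge c|s|^{-1/2}$, and their amplitudes $A_j$ sum to $O(|s|^K)$. This proves (21).

The first term of (21) is smooth in $s$. Its Taylor remainder is $O(\tau_J^K|r|^K)$, and $\tau_J^K=o(m_J)$.

*Derivative bounds.* For $0\le k\le K$ and all $s$,
$$|F_j^{(k)}(s)|\le Cn_j\tau_j^{-k}(1+|s|/\tau_j).\tag{22}$$
Indeed, $F_j^{(k)}(s)=\int W_j^{(k)}(z+s\iota+sW_j)(\iota+W_j)^kh$. In Case I, (22) is immediate. In Case II, replacing this integral by $\int W_j^{(k)}(z+s)h$ costs $CA_j^2\ell_j^{-k}(1+|s|/\ell_j)$. Since $v_j$ has mean zero, repeated integration by parts gives
$$\int W_j^{(k)}(z+s)h(z)\,dz=O\big(A_j(\ell_j/L_j)^M\big)=O(A_j^3)\qquad\text{for }M>2\alpha.\tag{23}$$
This proves (22).

*Waves with $j<J$.* Expand each $F_j$ to degree $K-1$, and let $c_{k,J}$ collect these coefficients together with those of $g$. For $k\le\beta$, (19) and (22) give $|F_j^{(k)}(0)|\le CL_j$. This is summable, which proves the claims about $c_{k,J}$. The Taylor remainders total at most
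$$C|r|^K(1+|r|)\,\tau_J^\beta\sum_{j<J}(\tau_J/\tau_j)^{K-\beta}\le C|r|^K(1+|r|)\,\tau_J^\beta J^{-B(K-\beta)/2}.$$
This fits in the error of (20) if $B(K-\beta)\ge14$.

*Waves with $j\ge J$, Case I.* The integrand of $F_j$ is supported in $I_j$. Replace $\chi_j(z+sW_j(z))$ by $\chi_j(z)$, at cost $O(m_j|s|)$. Then apply (8) to
$$\Psi(z,x)=A_j\chi_j(z)\,v_j\big(x+(s/\tau_j)\chi_j(z)v_j(x)\big)\,h(z).$$
Its Lipschitz constant in $z$ is $O(A_j(1+|s|/\tau_j)/L_j)$, so
$$F_j(s)=m_j\Big[\int\chi(t)\,\varphi_j\big(s\chi(t)/\tau_j\big)\,h(z_j+L_jt)\,dt+O(\ell_j/L_j+|s|)\Big].$$
For $j=J$ this is $m_J[h(\frac12)f_J(r)+o(1)(1+|r|)]$.

For $j>J$, we use the decay of $\varphi_j$. Expand the outer $v_j$ in its Fourier series, which has no constant term. The function $v_j'$ has at most six zeros per period, counted with multiplicity. Van der Corput's lemma thus gives $|\varphi_j(r)|\le C|r|^{-1/7}$, and
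$$\sum_{j>J}|F_j(s)|\le C\sum_{j>J}m_j\Big[(\tau_j/\tau_J)^{1/7}|r|^{-1/7}+\ell_j/L_j+\tau_J|r|\Big].$$
Since $m_j\le m_J$ and $\sum_{j>J}m_j\le CJm_J$, this fits in the error.

*Waves with $j\ge J$, Case II.* By (22),
$$\sum_{j>J}|F_j(s)|\le C(1+|r|)\,\ell_J\sum_{j>J}\ell_j^{2\alpha-1}\le C(1+|r|)\,\tau_J^\beta J^{-B(2\alpha-1)}.$$
This fits in the error if $B(2\alpha-1)\ge7$. For $j=J$, Taylor's theorem and (23) give
$$F_J(s)=\int W_J(z)\,sW_J'(z+s)\,h(z)\,dz+O\big(A_J^3(1+r^2)\big).$$
Moreover,
$$sW_J'(z+s)=rA_J\chi_J(z)v_J'(z/\ell_J+r)+O\big(A_J(1+r^2)\ell_J/L_J\big).$$
Applying (8) and using $A_J^3=o(m_J)$, we obtain $F_J(s)=m_J[h(\frac12)f_J(r)+o(1)(1+r^2)]$. ∎

We next show that the profiles detect the generative exponent.

**Lemma B.6.** Under the hypothesis of Theorem 3.3(2), the continuous function $M_J(r)=\int y\,f_J(ry)\,q_{p_*}(y)\,dy$ is not identically zero.

*Proof.* In Case I, direct computation gives
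$$\operatorname{avg}v=\operatorname{avg}(v'v)=0,\qquad\operatorname{avg}(v''v^2)=-\tfrac32,\qquad\operatorname{avg}(v'''v^3)=-\tfrac{15}2.$$
Up to sign, $f_J^{(k)}(0)$ equals $\operatorname{avg}(v^{(k)}v^k)\int\chi^{k+1}$. So the even and odd parts of $f_J$ are both nonzero. In Case II, $f_J$ is even and nonzero, and $q_{p_*}$ has a nonzero odd part by Assumption 3.2.

In either case we can choose nonzero parity components $f^\circ$ of $f_J$ and $q^\circ$ of $q_{p_*}$ with opposite parities. One parity component of $M_J$ is then
$$M^\circ(r)=2\int_0^\infty y\,f^\circ(ry)\,q^\circ(y)\,dy.$$
We have $|f^\circ(r)|\le C\min\{r^2,|r|\}$. For $1<\operatorname{Re}\lambda<2$, Fubini's theorem therefore gives
$$\int_0^\infty M^\circ(r)r^{-\lambda-1}dr=2\int_0^\infty f^\circ(r)r^{-\lambda-1}dr\cdot\int_0^\infty y^{1+\lambda}q^\circ(y)\,dy.$$
Both factors are analytic in this strip. By injectivity of the Mellin transform, neither vanishes identically. Hence their product does not vanish identically. ∎

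### B.5 Sample Complexity Upper Bound

It remains to make all leading terms of the drift point in the same direction.

**Lemma B.7.** Given positive integers $i_0,\dots,i_{K-1}$, we can choose $g$ so that the numbers $c_k(h_{i_k})$, $0\le k<K$, have any prescribed nonzero signs.

*Proof.* The functional $Q_k(g)=\int g^{(k)}g^kh_{i_k}$ is homogeneous of degree $k+1$ and additive over disjoint supports. It suffices to obtain the prescribed signs for $Q_k(g_1)$, with $g_1\in C_c^\infty$ supported outside $[0.3,0.8]$. We then add a large multiple of $g_1$ to a fixed smooth function that is supported in $[0.3,0.8]$ and equals $\iota$ on $[0.4,0.7]$.

The value $Q_1(g_1)$ is a positive multiple of $\int g_1^2\,\mathrm{He}_{i_1}\phi$, and $\mathrm{He}_{i_1}$ takes both signs outside $[0.3,0.8]$. Start with a bump that is orthogonal to $h_{i_0}$ and gives $Q_1$ the right sign. Add a small disjoint bump that gives $Q_0$ the right sign. If $K=1$, only the second bump is needed.

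For $k\ge2$, there is $V\in C_c^\infty$ with $\int V^{(k)}V^k\ne0$. Otherwise the first variation $kV^{k-1}V^{(k)}+(-1)^k(V^k)^{(k)}$ would always vanish, which fails wherever $V=e^x$. Negating $V$ for even $k$, or reflecting it for odd $k$, reverses the sign of the integral.

For $k=2,\dots,K-1$ in turn, pick a point $z_*$ outside $[0.3,0.8]$ and the previous supports, with $h_{i_k}(z_*)\ne0$. Add the bump $\ell^\mu V((z-z_*)/\ell)$, where $\frac{k-2}k<\mu<\frac{k-1}{k+1}$. Its contribution to $Q_n$ is
$$\ell^{\mu(n+1)-n+1}\Big(h_{i_n}(z_*)\int V^{(n)}V^n+o(1)\Big).$$
As $\ell\to0$, this tends to zero for $n<k$ and diverges with the chosen sign for $n=k$. ∎

**Proof of Theorem 3.3(2).** We first choose $g$, a sign $e$, a residue class of $J\bmod4$ and a nondegenerate interval $[r_1,r_2]\subset(0,\infty)$ such that
$$e\,h_{p_*}(\tfrac12)M_J(er)>0\quad\text{for }r\in[r_1,r_2],\tag{24}$$
$$e^k\mu_k\,c_{k-1}(h_{p_k})>0\quad\text{for all records }k\le K.\tag{25}$$
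In Case I, the four residue classes give the four functions $\pm M(\pm r)$ for a single function $M$. By Lemma B.6, (24) can then be met for either sign $e$. In Case II, $M_J$ is even and nonzero, so (24) can be met for at least one sign.

If $\alpha\ge1/2$, fix such an $e$ and obtain (25) from Lemma B.7. The function $g$ depends only on finitely many integers and signs, which gives the countable list.

If $\alpha<1/2$, then $K=1$. Choose a smooth $g$ supported in $[1,2]$ such that $\int uh_i\ne0$ for every $i\ge1$. Baire's theorem allows this, because each condition excludes a closed affine hyperplane. This $g$ does not depend on the link. For a given link, choose $e$ to satisfy (25), and then choose the residue class and the interval to satisfy (24).

Now suppose $e\tilde\varepsilon\in\tau_J[r_1,r_2]$, with $J\ge J_0$ in the chosen class, and let $\kappa\in[C_1d^{-1/2},c_*]$. Insert (20) into (11) and apply (12) and (13). The error in (20) is integrable against $|y|\,\|H(y,\cdot)\|$, so
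$$\bar\kappa\,\mathbb E[\psi\xi\mid S]=\sum_{k=1}^K\hat\varepsilon^{\,k-1}\kappa^{\bar p_k-1}\big[\mu_kc_{k-1}(h_{\bar p_k})+\mathrm{err}\big]+m_J\kappa^{p_*-1}\big[h_{p_*}(\tfrac12)M_J(\hat\varepsilon/\tau_J)+\mathrm{err}\big].$$
Each $\mathrm{err}$ is $O(c_*+C_1^{-2})+o_J(1)$. A term whose index $k$ is not a record is at most $O(\tau_J)$ times the term of the preceding record.

Take the constant $c_*$ small and the constants $C_1,J_0$ large. Then (24), (25) and (19) give
$$eD\ge cJ^{-6}\kappa\,\Lambda_\beta(\kappa,|\tilde\varepsilon|).\tag{26}$$

Given $\varepsilon$, let $J\ge J_0$ be the smallest index in the chosen class with $\tau_Jr_2\le\varepsilon$. By (19), $J=O(\log d)$ and $\tau_J\ge c\varepsilon J^{-4B}$. Call a neuron *good* if $ea\varepsilon\in\tau_J[r_1,r_2]$ and $\kappa_0\ge2C_1d^{-1/2}$. Since $\sqrt d\,\kappa_0$ is asymptotically standard normal, each neuron is good with probability at least $1/\operatorname{polylog}d$. So a network of polylogarithmic width contains a good neuron with high probability.

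A good neuron has $|a|\ge1/\operatorname{polylog}d$, and $\Lambda_\beta(\kappa,|a|\varepsilon)\ge|a|^\beta\Lambda_\beta(\kappa,\varepsilon)$. By (26), Proposition B.3 applies to it with
$$\lambda=\sqrt{d/T_\beta(\varepsilon)}\,\big/\log^{C_2}d\tag{27}$$
for a constant $C_2$. Any $0<\gamma\le\lambda/(d\log^2d)$ therefore gives recovery in $\tilde O(1/(\gamma\lambda))$ steps. The largest such $\gamma$ gives $\tilde O(T_\beta(\varepsilon))$. ∎

## Appendix C. Proofs for the Examples

### C.1 ReLU

*Proof of Corollary 4.2.* For $u=\mathbf 1\{z>b\}$,
$$F_h(s)=\int_{b+s_-}^\infty h=\int_b^\infty h-s_-h(b)+O(s^2\|h\|).$$
So ReLU has order $1$, and (17) gives the lower bound.

For the upper bound, let $e=\operatorname{sign}(a)$ and note that $p\ge2$. Lemma B.1 gives
$$eD=\kappa^{p-1}(X+\mathrm{err})+|\tilde\varepsilon|\kappa^{p_*-1}(Y+\mathrm{err}),$$
where
$$X=\frac{e\mu_1\mathrm{He}_{p-2}(b)\phi(b)}{(p-1)!},\qquad Y=h_{p_*}(b)\,\mathbb E\big[(ey)_-^2\,\mathrm{He}_{p_*}(G)\big].$$
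On $[C_1d^{-1/2},c_*]$, the errors are $O(c_*+C_1^{-2}+|\tilde\varepsilon|)+o(1)$.

Take $b=1/2$ and choose $e$ so that $X>0$. By (5), $Y\ne0$. If $Y<0$, replace $b$ by $-b$ and measure alignment with $-\theta_*$, which replaces $G$ by $-G$. This multiplies $X$ by $(-1)^{2p-2}=1$ and $Y$ by $(-1)^{2p_*-1}=-1$. So we may assume $X,Y>0$.

For $ea\in[a_0,2a_0]$, with $a_0$ a small constant, we obtain $eD\ge c\kappa\Lambda_1(\kappa,\varepsilon)$. Proposition B.3 finishes the argument as in Appendix B.5.

Finally, the functions $c\mapsto\int(y+c)_\pm^2\,q_{p_*}(y)\,dy$ have third derivatives $\pm2q_{p_*}(-c)$. They are therefore analytic and nonzero, so their zeros are discrete. ∎

### C.2 Separation from Smooth Activations

*Proof of Corollary 4.3.* Fix an integer $M\ge P/(2s)$. By linear independence there are bounded functions $\omega_2,\omega_P$ with $\int\omega_n\mathrm{He}_i\phi=\mathbf 1\{i=n\}$ for $1\le i\le P$. For $0\le j\le M+1$ and a small $\delta>0$, put
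$$\pi_j=\frac1{M+2}+\delta(-1)^j\binom{M+1}j\omega_2+\delta\big(\mathbf 1\{j=1\}-\mathbf 1\{j=0\}\big)\omega_P.$$
These functions are nonnegative and sum to one.

We use the following theorem of [DWW51]. Given finitely many finite nonatomic measures and a finite measurable partition of unity $(\pi_j)$, there is a partition into sets $E_j$ such that $\mathbf 1_{E_j}$ and $\pi_j$ have the same integral under each measure. Apply it to the positive and negative parts of $\mathrm{He}_i\phi$ for $1\le i\le P$. Set $\sigma_*=c+j$ on $E_j$.

Every $\mathbf 1_{E_j}$ is orthogonal to $\mathrm{He}_1$ and correlates with $\mathrm{He}_2$, so $p_*=2$. Finite differences of order $M+1$ annihilate polynomials of degree at most $M$. Hence $p_k\ge P$ for all $k\le M$. Also $\mathbb E[\sigma_*\mathrm{He}_P]=\delta$, so $p=P$. Choose $c$ so that (5) holds.

At $\varepsilon=d^{-s}$, formula (4) gives $T_1\le d^{1+2s}$ and $T_M\ge\min\{d^{P-1},d^{1+2Ms}\}=d^{P-1}$. Apply Corollary 4.2 and Theorem 3.3(1). ∎

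### C.3 A Single Learning Rate

*Proof of Corollary 4.4.* Suppose the activation has order $\beta'<1$. Since $\tilde\gamma=\tilde\varepsilon/d$, estimate (14) and Young's inequality give
$$M\Big|\frac{\tilde\gamma D}\kappa\Big|-\tilde\gamma^2d\le\frac{C_M|\tilde\varepsilon||\kappa|^{p-2}+C_M|\tilde\varepsilon|^{1+\beta'}|\kappa|^{p_*-2}-\tilde\varepsilon^2}d\le\frac{C_M'}d\Big(|\kappa|^{2(p-2)}+|\kappa|^{\frac{2(p_*-2)}{1-\beta'}}\Big).$$
Apply Proposition B.2 with $r=\frac12-\delta$ and $\delta$ arbitrarily small. It shows that $d^{E'}$ samples are necessary, where
$$E'=\min\Big\{p-1,\ 1+\frac{p_*-2}{1-\beta'}\Big\}.$$
Take $\beta'=0$ if $\alpha=0$. Otherwise let $\beta'$ increase to $\min\{\beta(\alpha),1\}$, or to $1$ for ReLU. This gives all the lower bounds.

For the upper bound, let $\beta=\beta(\alpha)<1$ and take
$$\varepsilon=\max\Big\{d^{-\frac{p-2}2},\ d^{-\frac{p_*-2}{2(1-\beta)}}\Big\}\Big/\log^Ad.$$
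Then (27) gives $\lambda\ge\varepsilon\log^{A(1-\beta)-C_2}d$. For a large constant $A$, the choice $\gamma=\eta=\varepsilon/d$ satisfies $\gamma\le\lambda/(d\log^2d)$. By Appendix B.5, recovery takes $\tilde O(d/\varepsilon^2)=\tilde O(d^{E(\alpha)})$ steps. ∎
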